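\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

{\bf Multiplicative controllability of the convection-diffusion equation by a single static control in several space dimensions.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the equation $u_t=\Delta u+b(x)\cdot\nabla u+v(x)u$ with the Dirichlet condition in a bounded Lipschitz domain $\Omega\subset R^n$, $n\geq 2$. The drift $b$ is smooth and given. The control $v\in L^\infty(\Omega)$ acts in the whole domain and does not depend on time, and the final time $T$ is free. For every initial state $u_0$ that changes sign we find the $L^2$-closure of the reachable set. If $b=\nabla\beta$, in particular for the heat equation, it is the half-space of targets $u_1$ with $\int_\Omega e^\beta u_0u_1\,dx\geq 0$. If $b$ is not a gradient, it is all of $L^2(\Omega)$. Nothing is assumed about the zero sets of $u_0$ and $u_1$. We also solve the problem for finitely many states driven by the same control, provided that all their nontrivial linear combinations change sign. For $b=0$ we show that the time cannot in general be bounded in advance. If, in addition, $u_0$ is continuous and almost everywhere nonzero and the controls have size $e^{o(1/T)}$, then as $T\to0$ the integral condition is replaced by the pointwise condition $u_0u_1\geq0$.
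\end{abstract}

\bigskip

{\bf 1. Introduction.} When a control enters an evolution equation as a coefficient, the state depends on it nonlinearly, and controllability is no longer equivalent to an observability property. For parabolic equations there is a second difficulty: every such control respects the maximum principle. We refer to Ball, Marsden and Slemrod \cite{BMS} for the origins of the subject, and to Khapalov's monograph \cite{Kh10} for applications and for approximate controllability between nonnegative states.

States that change sign were first treated in one dimension, by Cannarsa and Khapalov \cite{CK}, Cannarsa, Floridia and Khapalov \cite{CFK}, and Floridia, Nitsch and Trombetti \cite{FNT}. In these works the zeros are moved in many small steps, and the control is switched at each step.

In several dimensions, the results of Floridia \cite{Fl}, Ouzahra \cite{Ouz}, and Duca, Pozzoli and Urbani \cite{DPU} connect states that have the same sign at every point. Khapalov \cite{Kh20} moved zero sets in a parallelepiped when they consist of hyperplanes parallel to its faces, under a nondegeneracy condition. His idea is to choose a {\em static} (time-independent) control that has an eigenfunction with the desired zero set. This eigenfunction dominates for large time if the state is orthogonal to the preceding ones. The orthogonality is arranged by a preliminary control, which is found by separation of variables, and a third control adjusts the amplitude at the end.

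In this paper we determine what one static control can achieve, with no preliminary or final stage and with no assumption on the shape of the domain or of the zero sets. It turns out that the topology of the zero set imposes no restriction in $L^2$. For a state that changes sign, the only obstruction comes from self-adjointness, and any drift that is not a gradient removes it.

\bigskip

{\bf Controlled evolution system.} Let $\Omega\subset R^n$, $n\geq2$, be a bounded connected Lipschitz domain and let $b\in C^\infty(\bar\Omega;R^n)$. We study the problem
$$
u_t=\Delta u+b(x)\cdot\nabla u+v(x)u\;\;{\rm in}\;\;\Omega\times(0,T),\qquad
u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0\in L^2(\Omega),
\eqno(1.1)$$
with control $v\in L^\infty(\Omega)$. All data are real. The solution is $u(t)=e^{tA_v}u_0$, where $A_v=\Delta+b\cdot\nabla+v$ is defined by its form on $H^1_0(\Omega)$. The equation of \cite{Kh20} corresponds to $b=0$.

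We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and use $\|\cdot\|$ also for the operator norm. The operator $u\mapsto(q,u)p$ is denoted by $p\otimes q$. A function {\em changes sign} if it is positive on a set of positive measure and negative on another such set.

Section 2 collects the obstructions to static controllability. Section 3 explains the method and states the results. Section 4 contains the constructions common to the proofs, which are given in Sections 5--8 and in the Appendix.

\bigskip

{\bf 2. Positivity, symmetry and static controls: three observations.}

\bigskip

{\bf Observation 1:} The operators $e^{TA_v}$ preserve positivity. Thus, if several initial states are driven by the same control and some linear combination of them is nonnegative, the same combination of the final states is nonnegative.

\bigskip

{\bf Observation 2:} Let $b=\nabla\beta$. Then $\beta$ is bounded, and $e^{\beta/2}u$ solves (1.1) with zero drift and with the potential $v-\frac12{\rm div}\,b-\frac14|b|^2$. So {\em the case of a gradient drift reduces to $b=0$}. For $b=0$ the operator $A_v$ is self-adjoint, and
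$$
(u_0^i,e^{TA_v}u_0^j)=(e^{TA_v/2}u_0^i,e^{TA_v/2}u_0^j),\qquad i,j=1,\ldots,m,
\eqno(2.1)$$
for any initial states $u_0^1,\ldots,u_0^m$. This matrix is symmetric and positive semidefinite. In particular, $(u_0,u(T))\geq0$.

\bigskip

{\bf Observation 3:} A static control may need a long time, however large it is. Let $b=0$ and $u_0=f_1+f_2$, where $f_1\geq0$ and $f_2\leq0$ are nonzero and their supports are at a distance $d>0$. The target $u_1=\|f_2\|^2f_1-\|f_1\|^2f_2$ satisfies $(u_0,u_1)=0$. We claim that, for any fixed $T_0$, it is not a limit of states $u(T)$ with $T\leq T_0$.

Consider such states with $\|u(T)\|\leq\|u_1\|+1$. Put $\sigma=d/(3\sqrt{T_0})$, $s=\sigma\sqrt T$ and $X=\cosh(s\sqrt{A_v})$. The equation $w_{ss}=A_vw$ propagates supports with speed at most one, whatever $v$ is. Hence $Xf_1$ and $Xf_2$ have disjoint supports. Since $|\cosh(s\sqrt\lambda)|\leq1+e^{\sigma^2/4}e^{T\lambda}$ for real $\lambda$, we get $\|Xf_1\|\leq\|Xu_0\|\leq C$, with $C$ independent of $v$ and $T$. Let $\Pi$ be the spectral projection of $TA_v$ for the interval $(K,\infty)$, $K>0$. Then
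$$
\|\Pi f_1\|\leq C/\cosh(\sigma\sqrt K),\qquad \|(I-\Pi)u(T)\|^2\leq e^K(u_0,u(T)).
$$
If $u(T)\to u_1$, these bounds give $|(f_1,u_1)|\leq C\|u_1\|/\cosh(\sigma\sqrt K)$ for every $K$. This contradicts $(f_1,u_1)>0$.

\bigskip

{\bf 3. Methodology and main results.} We use the potential to divide $\Omega$ into nearly insulated {\em cells}, joined by weakly conducting {\em tubes}. Over a long time the solution in each cell is a multiple of one positive profile, and this profile can be prescribed. For $n\geq2$ a connected cell can be threaded through any prescribed parts of $\Omega$. Two mechanisms then change the sign of the solution.
\begin{itemize}
\item For a gradient drift we add auxiliary cells, which simulate couplings of either sign. They create very unstable modes. We choose their profiles so that the given initial states do not excite these modes.
\item For any other drift we wind a tube many times along a loop on which $b$ has nonzero circulation. Such a tube transmits essentially in one direction.
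\end{itemize}

{\bf Definition 3.1.} {\em A target $(u_1^1,\ldots,u_1^m)\in L^2(\Omega)^m$ is statically reachable from $(u_0^1,\ldots,u_0^m)$ if for every $\varepsilon>0$ there are $T>0$ and $v\in L^\infty(\Omega)$ such that}
$$
\|e^{TA_v}u_0^j-u_1^j\|<\varepsilon,\qquad j=1,\ldots,m.
\eqno(3.1)$$

\bigskip

{\bf Theorem 3.1.} {\em Let $u_0\in L^2(\Omega)$ change sign.

(a) If $b=\nabla\beta$ in $\Omega$, then $u_1\in L^2(\Omega)$ is statically reachable from $u_0$ if and only if
$$
\int_\Omega e^\beta u_0u_1\,dx\geq0.
$$

(b) If $b$ is not a gradient in $\Omega$, then every $u_1\in L^2(\Omega)$ is statically reachable from $u_0$.}

\bigskip

This is the case $m=1$ of the following result.

\bigskip

{\bf Theorem 3.2.} {\em Suppose that every nontrivial linear combination of $u_0^1,\ldots,u_0^m\in L^2(\Omega)$ changes sign.

(a) If $b=\nabla\beta$, then $(u_1^1,\ldots,u_1^m)$ is statically reachable if and only if the matrix with entries $\int_\Omega e^\beta u_0^iu_1^j\,dx$ is symmetric and positive semidefinite.

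(b) If $b$ is not a gradient, then every target in $L^2(\Omega)^m$ is statically reachable.

In both cases, given a reachable target and $\varepsilon$, one can achieve (3.1) at every sufficiently large $T$, with $v$ depending on $T$.}

\bigskip

By Observation 1, the hypothesis on the initial states cannot be weakened in (b). By Observation 3, the time in (a) cannot be bounded independently of $\varepsilon$.

\bigskip

{\sf Example 3.1.} Let $\Omega=(0,1)^2$ and $u_0=\sin2\pi x_1\sin\pi x_2$, a state with one zero line. For $b=0$ every function $\sin k\pi x_1\sin l\pi x_2$, $k,l\geq1$, is statically reachable, while $-u_0$ is not. With the shear flow $b=(\eta x_2,0)$, for any $\eta\neq0$, every target is statically reachable.

\bigskip

{\bf Remark 3.1: States of one sign.} If $u_0\geq0$ and $u_0\neq0$, the statically reachable targets are exactly the nonnegative ones. This follows from Observation 1 and Propositions 4.1 and 6.1 with $N=1$. Thus the closure of the reachable set is known for every $u_0\in L^2(\Omega)$.

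\bigskip

{\bf Remark 3.2: One switch.} In Theorem 3.1(a), take any $u_1$ and any $z\neq0$ orthogonal to $1,u_0,u_1$ with the weight $e^\beta$. Then $z$ changes sign, $z$ is statically reachable from $u_0$, and $u_1$ is statically reachable from $z$. Choosing the second control first, we see that one switch suffices for any target. For states that change sign, the conclusions of Theorems 3.3--3.6 of \cite{Kh20} therefore hold without their geometric and nondegeneracy assumptions.

\bigskip

For $b=0$ let $\lambda_1>\lambda_2\geq\ldots$ be the eigenvalues of $A_v$, and let $\omega_1>0,\omega_2,\ldots$ be orthonormal eigenfunctions. The ``$k_*$-momentum problem'' of \cite{Kh20} asks for a state orthogonal to $\omega_1,\ldots,\omega_{k_*-1}$ but not to $\omega_{k_*}$. The next theorem shows that the potential can be fitted to the given state, and that $k_*=2$ is enough.

\bigskip

{\bf Theorem 3.3.} {\em Let $b=0$, let $u_0$ change sign, and let $\|u_1\|=1$, $(u_0,u_1)\geq0$. For every $\varepsilon>0$ there is $v\in L^\infty(\Omega)$ such that
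$$
\lambda_2>\lambda_3,\qquad (u_0,\omega_1)=0,\qquad (u_0,\omega_2)>0,\qquad\|\omega_2-u_1\|<\varepsilon.
$$
In particular, for this fixed control, $u(t)/\|u(t)\|\to\omega_2$ as $t\to\infty$.}

\bigskip

The last theorem concerns static controls acting for a short time. Here $K_r$ denotes the ball of radius $r$ about a fixed point, and $u^\pm=\max(\pm u,0)$.

\bigskip

{\bf Theorem 3.4.} {\em Let $b=0$ and $u_0\in L^2(\Omega)$.

(a) Suppose that $u_0\geq\gamma>0$ in $K_{4R}\Subset\Omega$. There are $c=c(n)R^2>0$ and $T_0=T_0(n,R,\gamma,\|u_0\|)>0$ such that, for $T\leq T_0$ and $v\in L^\infty(\Omega)$,
$$
v\leq e^{c/T}\;\;{\rm and}\;\;\|u(T)\|\leq e^{c/T}\qquad{\rm imply}\qquad\|u(T)^-\|_{L^2(K_R)}\leq e^{-c/T}.
$$

(b) Suppose that $u_0$ is continuous and almost everywhere nonzero in $\Omega$. Then $u_1\in L^2(\Omega)$ is a limit of states $e^{T_kA_{v_k}}u_0$ with $T_k\ln(2+\|v_k\|_{L^\infty})\to0$ if and only if $u_0u_1\geq0$ almost everywhere.}

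\bigskip

The ``if'' part of (b) is essentially Theorem 3.1 of \cite{Kh20}; the converse is the new part. We do not know whether the restriction on the size of $v_k$ can be removed from it. Also, our proofs of Theorems 3.1--3.3 give no explicit bounds for $T$ or $v$.

\bigskip

{\bf Discussion of the method.} Several ingredients are borrowed. The use of eigenfunctions selected by a static control, and of moment problems on a cone, comes from \cite{Kh20}. Reductions of weakly connected domains to finite systems appear in Hale and Vegas \cite{HV} and Colin de Verdi\`ere \cite{CdV}. Enciso and Peralta-Salas \cite{EP} used degenerating metrics to prescribe nodal sets, and Camar-Eddine and Seppecher \cite{CES} described the limits of diffusion energies with arbitrary conductivities. Lemma 5.1 uses the star--mesh transformation with conductances of both signs, in the spirit of the subdivision and crossing gadgets of Oliveira and Terhal \cite{OT}. The exponential asymmetry produced by a drift along a long chain is familiar from the model of Hatano and Nelson \cite{HN}.

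\bigskip

{\bf 4. Auxiliary constructions: cells, tubes and a moment problem on a cone.} Let ${\cal P}$ be the set of bounded operators $P$ on $L^2(\Omega)$ such that
$$
\inf_{v\in L^\infty(\Omega)}\|e^{TA_v}-P\|\to0\qquad{\rm as}\;\;T\to\infty.
$$
This set is closed in the operator norm. For the sufficiency in Theorem 3.2, including its last sentence, it is enough to find $P\in{\cal P}$ with $Pu_0^j$ arbitrarily close to $u_1^j$ for all $j$.

\bigskip

{\bf 4.1. Insulated subdomains.} Let $G\Subset\Omega$ be a Lipschitz open set, not necessarily connected. Let $\rho>0$ and $\rho,1/\rho,W\in L^\infty(G)$. Denote by $-L$ the operator in $L^2(G,\rho\,dx)$ associated with the form
$$
\int_G\rho\,\big(\nabla f\cdot\nabla\phi-(b\cdot\nabla f)\phi-Wf\phi\big)\,dx,\qquad f,\phi\in H^1(G).
\eqno(4.1)$$
For $u\in L^2(\Omega)$ put $U(t)u=\sqrt\rho\,e^{tL}(u/\sqrt\rho)$ in $G$ and $U(t)u=0$ outside $G$. The next lemma is proved in the Appendix.

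\bigskip

{\bf Lemma 4.1.} {\em There are $\tilde v_k\in L^\infty(\Omega)$, independent of $W$, such that the controls $v_k=\tilde v_k+W1_G$ satisfy $\|e^{TA_{v_k}}-U(T)\|\to0$ for every $T>0$. The convergence is uniform for $W$ in a compact subset of $L^\infty(G)$.}

\bigskip

{\bf 4.2. Cells and tubes.} A {\em drawing} of a graph with vertices $1,\ldots,N$ consists of smooth domains $D_1,\ldots,D_N\Subset\Omega$, the {\em cells}, and of one smooth arc from $\partial D_i$ to $\partial D_j$ for each edge $ij$. The closed cells are disjoint and diffeomorphic to a closed ball. The arcs are embedded and disjoint, and meet the closed cells only at their endpoints. Near an endpoint the boundary of the cell is flat, and the arc is straight and normal to it.

The {\em tube} about an arc is the union of its normal discs of a small radius $w$. Its two end faces lie in the flat parts of the cell boundaries. The interior $G$ of the union of the closed cells and tubes is a Lipschitz open set.

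\bigskip

{\bf Lemma 4.2.} {\em Let $O\subset\Omega$ be open and connected, and let $e_1,\ldots,e_N\in L^2(O)$ be nonnegative and mutually orthogonal. Take a graph on $1,\ldots,N$, planar if $n=2$, and $\eta>0$. Then the graph has a drawing in $O$ such that each $e_i$ is within $\eta$, in $L^2$, of a function that is smooth and positive on $\bar D_i$ and zero elsewhere.}

\bigskip

{\bf Proof.} The sets $\{e_i>0\}$ are disjoint up to null sets. Approximate them from inside by disjoint compact sets and use a fine grid. This reduces the lemma to the case where $e_i$ is smooth and supported in a finite union of closed cubes (those ``of color $i$''), all the cubes being disjoint and contained in $O$.

Make a model drawing of the graph inside a small ball in $O$. Since $n\geq2$, the compactly supported diffeomorphisms of $O$ that are isotopic to the identity act transitively on ordered finite sets of distinct points of a given cardinality. Choose one that sends the center of each cube into the model cell of its color. Precede it by a diffeomorphism that shrinks each cube towards its center. The composition $\Theta$ maps each whole cube into the model cell of its color.

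Pull the model back by $\Theta$, and restore flatness and normality by a small change near the endpoints of the arcs. Now $D_i$ contains the support of $e_i$. It remains to add to $e_i$ a small positive constant on $\bar D_i$. $\Box$

\bigskip

{\bf Proposition 4.1.} {\em Let $b=0$. Let $e_1,\ldots,e_N\geq0$ be orthonormal in $L^2(\Omega)$, and put $J\xi=\sum\xi_ie_i$ for $\xi\in R^N$. Let $B$ be a symmetric matrix with $B_{ij}\geq0$ for $i\neq j$. If $n=2$, assume that the graph of its nonzero off-diagonal entries is planar. Then $Je^BJ^*\in{\cal P}$.}

\bigskip

{\bf Proof.} By Lemma 4.2 and the closedness of ${\cal P}$, we may assume that the graph is drawn and that $e_i$ is smooth and positive on $\bar D_i$ and zero elsewhere. For the tube $Z$ of an edge $ij$, let $h_Z$ minimize $\int_Z|\nabla h|^2dx$ among functions equal to $0$ on the face at $D_i$ and to $1$ on the face at $D_j$. Let $C_Z>0$ be the minimum. For $T>0$ set
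$$
\rho=e_i^2,\;\;W=\frac{W_i}T\;\;{\rm in}\;D_i,\qquad
\rho=\frac{B_{ij}}{TC_Z},\;\;W=0\;\;{\rm in}\;Z,\qquad W_i=\sum_{j=1}^NB_{ij}.
\eqno(4.2)$$
By Lemma 4.1 it suffices to show that $U(T)\to Je^BJ^*$ in norm as $T\to\infty$.

Fix $\lambda>\max|W_i|$. Let $R_Ty=\sqrt\rho\,(\lambda-TL)^{-1}(y/\sqrt\rho)$, extended by zero. Let $y_T\rightharpoonup y$ in $L^2(\Omega)$ along a sequence $T\to\infty$, and write $R_Ty_T=\sqrt\rho f_T$. For all $\phi\in H^1(G)$,
$$
\sum_i\int_{D_i}e_i^2\big(T\nabla f_T\cdot\nabla\phi-W_if_T\phi\big)
+\sum_Z\frac{B_{ij}}{C_Z}\int_Z\nabla f_T\cdot\nabla\phi+\lambda\int_G\rho f_T\phi=\int_G\sqrt\rho\,y_T\phi.
\eqno(4.3)$$
The choice $\phi=f_T$ bounds $T\int_{D_i}|\nabla f_T|^2$, $\int_{D_i}f_T^2$ and $\int_Z|\nabla f_T|^2$. By the Poincar\'e inequality on the components of $G$, the functions $f_T$ are bounded in $H^1(G)$. A subsequence converges weakly in $H^1(G)$ and strongly in $L^2(G)$ to some $f$, which equals a constant $\xi_i$ in each $D_i$. Thus $R_Ty_T\to J\xi$ along this subsequence.

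Let $\phi$ equal a constant $\zeta_i$ in each $D_i$. In the limit, (4.3) becomes
$$
\sum_Z\frac{B_{ij}}{C_Z}\int_Z\nabla f\cdot\nabla\phi+\sum_i(\lambda-W_i)\xi_i\zeta_i=J^*y\cdot\zeta.
$$
The case $\zeta=0$ shows that $f=\xi_i+(\xi_j-\xi_i)h_Z$ in $Z$. The first sum is therefore $\sum_{i<j}B_{ij}(\xi_i-\xi_j)(\zeta_i-\zeta_j)$, and we obtain $(\lambda-B)\xi=J^*y$.

So $R_Ty_T\to J(\lambda-B)^{-1}J^*y$ whenever $y_T\rightharpoonup y$. The limit operator is compact, hence $R_T$ converges to it in norm. All these operators are self-adjoint and nonnegative. Apply to them the continuous function $r\mapsto e^{\lambda-1/r}$, extended by $0$ at $r=0$. This gives $U(T)\to Je^BJ^*$. $\Box$

\bigskip

{\bf Remark 4.1.} Let the cells, the tubes and the smooth profiles $e_i$ be fixed, and let only the diagonal of $B$ vary, continuously in a parameter $\mu$ from a compact interval. Then only $W$ varies in (4.2). The proof works along any convergent sequence of values of $\mu$, so the convergence is uniform in $\mu$. By Lemma 4.1 there are $T$ and a family $v_\mu$, continuous in $L^\infty(\Omega)$, for which $\sup_\mu\|e^{TA_{v_\mu}}-Je^{B(\mu)}J^*\|$ is arbitrarily small.

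\bigskip

{\bf 4.3. The moment problem.} Write ${\bf u}_0=(u_0^1,\ldots,u_0^m)$.

\bigskip

{\bf Lemma 4.3.} {\em Under the hypothesis of Theorem 3.2 there is a set $E\subset\Omega$ of arbitrarily small measure with the following property. For every $M$ there are disjoint sets $E_1,\ldots,E_M\subset E$ and $r_0>0$ such that, for $a=1,\ldots,M$ and $\zeta\in R^m$ with $|\zeta|\leq r_0$, the problem
$$
e\geq0,\qquad e=0\;\;{\rm outside}\;E_a,\qquad\|e\|=1,\qquad\int_\Omega e\,{\bf u}_0\,dx=\zeta
$$
has a solution.}

\bigskip

{\bf Proof.} For every unit vector $\theta\in R^m$, the essential range of ${\bf u}_0$ contains a point $z$ with $\theta\cdot z>0$. By compactness of the sphere there are $r>0$ and points $z_1,\ldots,z_k$ of the essential range such that $\max_l\theta\cdot z_l>2r$ for all unit $\theta$. Choose disjoint sets $F_l\subset\{|{\bf u}_0-z_l|<r\}$ of small positive measure, and let $E$ be their union.

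Given $M$, split each $F_l$ into sets $F_{la}$, $a=1,\ldots,M$, of positive measure, and put $E_a=\bigcup_lF_{la}$. The mean values $z_{la}$ of ${\bf u}_0$ over $F_{la}$ satisfy $\max_l\theta\cdot z_{la}>r$. So, for each $a$, their convex hull contains the ball of radius $r$ about the origin. We can therefore write $\zeta=\sum_l\alpha_lz_{la}$ and $0=\sum_l\alpha^0_lz_{la}$, with nonnegative coefficients, $\sum\alpha_l=|\zeta|/r$ and $\sum\alpha_l^0=1$. For every $t\geq0$ the function
$$
e=\sum_l(\alpha_l+t\alpha_l^0)\,|F_{la}|^{-1}1_{F_{la}}
$$
has the required moments. If $r_0$ is small, its norm is less than $1$ at $t=0$. The norm tends to infinity with $t$, so it equals $1$ for some $t$. $\Box$

\bigskip

{\bf 5. Proof of Theorems 3.1 and 3.2: The case of a gradient drift.} By Observation 2 we may take $b=0$, and the necessity is (2.1). For the sufficiency we need an algebraic lemma, which removes both restrictions on $B$ in Proposition 4.1 at the price of additional variables.

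\bigskip

{\bf Lemma 5.1.} {\em For every real symmetric matrix $S$ there is a symmetric block matrix $\begin{pmatrix}B^{11}&B^{12}\\B^{21}&B^{22}\end{pmatrix}$, with nonnegative off-diagonal entries and a planar graph, such that $B^{22}$ is invertible and $S=B^{11}-B^{12}(B^{22})^{-1}B^{21}$.}

\bigskip

{\bf Proof.} We start from the quadratic form $S\xi\cdot\xi$ and repeat the following operation. Introduce a new variable $y$ and add the term
$$
\kappa\,(y+\ell/\kappa)^2=\kappa y^2+2y\ell+\ell^2/\kappa,
$$
where $\kappa\neq0$ and $\ell$ is linear in the variables already present. After a triangular change of the new variables, the final form is $S\xi\cdot\xi$ plus nonzero multiples of their squares. Hence its block $B^{22}$ is invertible and its Schur complement is $S$. We use two cases of this operation.

(i) If an edge $ij$ has entry $s\neq0$, take $\ell=\xi_i+\xi_j$ and $\kappa=-1/s$. The edge disappears, and $i$ and $j$ are joined to the new vertex with entries $1$. In other words, the edge is subdivided.

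(ii) Suppose that the only edges among four vertices $i,j,k,l$ are $ik$ and $jl$, both with entry $1$. Take $\ell=\xi_i+\xi_j+\xi_k+\xi_l$ and $\kappa=-1$. These two edges disappear, the cycle $ijkl$ appears with entries $-1$, and the four vertices are joined to the new one.

Draw the graph of $S$ in the plane with straight edges and vertices in general position. Surround the crossings by small disjoint discs. By (i), insert vertices at the four points where the edges meet the boundary of each disc. By (ii), replace the crossing by the inscribed quadrilateral and a vertex at its center. The graph is now planar. Finally, apply (i) to every edge with a negative entry. $\Box$

\bigskip

{\bf Step 1: Reduction to a symmetric matrix.} The $u_0^j$ are linearly independent. Replacing $u_1^j$ by $u_1^j+\delta u_0^j$ with a small $\delta>0$, we may assume that the matrix $H_{ij}=(u_0^i,u_1^j)$ is symmetric and positive definite. The operator
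$$
Q=\sum_{j,k}(H^{-1})_{jk}\,u_1^j\otimes u_1^k
$$
is self-adjoint and positive semidefinite, and $Qu_0^j=u_1^j$.

Take the set $E$ of Lemma 4.3, a finite measurable partition of $\Omega\setminus E$, and the normalized indicator functions $e_1,\ldots,e_N$ of its parts. Put $J_0\xi=\sum\xi_ie_i$. If $E$ is small and the partition is suitably chosen, each $u_1^j$ is close to the range of $J_0$. Then $J_0J_0^*QJ_0J_0^*$ is close to $Q$ in norm. Set $S=\ln(J_0^*QJ_0+\delta' I)$ with a small $\delta'>0$, and $\xi^j=J_0^*u_0^j$. Given $\varepsilon>0$, we can thus arrange that
$$
\|J_0e^S\xi^j-u_1^j\|<\varepsilon,\qquad j=1,\ldots,m.
\eqno(5.1)$$

{\bf Step 2: An invariant subspace.} Apply Lemma 5.1 to $S$, and let $M$ be the number of added variables. For $\tau>0$ the matrix
$$
B_\tau=\begin{pmatrix}B^{11}&\tau B^{12}\\ \tau B^{21}&\tau^2B^{22}\end{pmatrix}
$$
satisfies the hypotheses of Proposition 4.1. The subspace $\{(\xi,X\xi/\tau):\xi\in R^N\}$ is invariant under $B_\tau$ if
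$$
B^{21}+B^{22}X=\tau^{-2}X(B^{11}+B^{12}X).
$$
Since $B^{22}$ is invertible, the implicit function theorem gives solutions $X_\tau\to-(B^{22})^{-1}B^{21}$ as $\tau\to\infty$. Then $S_\tau=B^{11}+B^{12}X_\tau$ tends to $S$, and
$$
e^{B_\tau}\big(\xi,X_\tau\xi/\tau\big)=\big(e^{S_\tau}\xi,\;X_\tau e^{S_\tau}\xi/\tau\big)\to(e^S\xi,0).
\eqno(5.2)$$

{\bf Step 3: Placing the initial states in this subspace.} The vectors $X_\tau\xi^j/\tau\in R^M$ tend to zero, while $M$ is fixed. So, for large $\tau$, Lemma 4.3 provides nonnegative unit functions $e_{N+1},\ldots,e_{N+M}$, carried by disjoint subsets of $E$, such that
$$
(e_{N+a},u_0^j)=(X_\tau\xi^j/\tau)_a,\qquad a=1,\ldots,M,\;\;j=1,\ldots,m.
$$
The family $e_1,\ldots,e_{N+M}$ is nonnegative and orthonormal. The corresponding isometry $J$ satisfies $J^*u_0^j=(\xi^j,X_\tau\xi^j/\tau)$ exactly. By (5.1) and (5.2), for a large fixed $\tau$,
$$
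\|Je^{B_\tau}J^*u_0^j-u_1^j\|<2\varepsilon,\qquad j=1,\ldots,m.
$$
By Proposition 4.1, $Je^{B_\tau}J^*\in{\cal P}$. The norm of this operator may be huge, but it is fixed before the operator is approximated. This proves part (a) of Theorems 3.1 and 3.2.

\bigskip

{\bf 6. Proof of Theorems 3.1 and 3.2: The case of a drift with circulation.} We shall prove the following statement.

\bigskip

{\bf Proposition 6.1.} {\em Suppose that $b$ is not a gradient. If the $2N$ functions $p_1,\ldots,p_N,q_1,\ldots,q_N\in L^2(\Omega)$ are nonnegative and mutually orthogonal, then $\sum_ip_i\otimes q_i\in{\cal P}$.}

\bigskip

It implies part (b) of both theorems. Indeed, take a small set $E$ from Lemma 4.3. Approximate the target by $\sum_ip_i\zeta_i$, where $\zeta_i\in R^m$ and the $p_i$ are indicator functions of disjoint subsets of $\Omega\setminus E$. Positive multiples of the functions in Lemma 4.3 give $q_i\geq0$, carried by disjoint subsets of $E$, with $\int q_i{\bf u}_0\,dx=\zeta_i$. Then $\sum p_i\otimes q_i$ maps ${\bf u}_0$ to $\sum p_i\zeta_i$.

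We use a standard consequence of Perron--Frobenius theory (see \cite{Ouh}, Chapter 4, and \cite{AG}). Let $G$ in (4.1) be connected and $W=0$. The semigroup $e^{tL}$ is analytic, compact, positive and irreducible, and it fixes the constants. Hence the solutions $g\in H^1(G)$ of
$$
\int_G\rho\,(\nabla g-bg)\cdot\nabla\phi\,dx=0\qquad{\rm for\;all}\;\phi\in H^1(G)
\eqno(6.1)$$
are the multiples of one positive function $g$, and, in the operator norm,
$$
U(t)\to\Big(\int_G\rho g\,dx\Big)^{-1}\sqrt\rho\otimes(\sqrt\rho\,g)\qquad{\rm as}\;\;t\to\infty.
\eqno(6.2)$$
If $G$ and $\rho$ are smooth, then $g$ is smooth on $\bar G$, and it is positive there by Hopf's lemma.

\bigskip

{\bf Step 1: Selection of a loop and of the cells.} We first arrange that all the $p_i$ and $q_i$ are supported in one component $O$ of $\Omega\setminus\Gamma_0$, where $\Gamma_0\subset\Omega$ is a smooth simple loop with $\oint_{\Gamma_0}b\cdot dx\neq0$. Small changes of these functions are allowed, since ${\cal P}$ is closed.

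If the form $b\cdot dx$ is not closed, we can take for $\Gamma_0$ an arbitrarily small circle, and set the functions to zero in a small ball containing it. Suppose that the form is closed. As it is not exact, it has nonzero integral over some smooth simple loop. As in the proof of Lemma 4.2, we may assume that the functions are supported in finitely many disjoint cubes, and that a diffeomorphism $\Theta$ isotopic to the identity maps these cubes into a ball disjoint from the loop. We take for $\Gamma_0$ the preimage of the loop under $\Theta$. It has the same circulation.

Apply Lemma 4.2 in $O$ to a graph consisting of $N$ disjoint edges. We obtain cells $D_i,\hat D_i$ and arcs $\gamma_i$ from $D_i$ to $\hat D_i$. We may assume that $p_i$ is smooth and positive on the closure of $D_i$, that $q_i$ is smooth and positive on the closure of $\hat D_i$, and that they vanish elsewhere. From now on the cells and these functions are fixed.

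\bigskip

{\bf Step 2: Winding the arcs.} We claim that, for any $\delta>0$, the arcs can be changed so that
$$
\int_{\gamma_i}b\cdot dx\geq2\ln(1/\delta),\qquad i=1,\ldots,N.
\eqno(6.3)$$
If $n\geq3$, insert in each arc a detour that avoids the cells and runs many times around $\Gamma_0$ in the suitable direction. A $C^1$-small perturbation makes the arcs embedded and disjoint.

Let $n=2$. In the model drawing of Lemma 4.2, put the cells with a hat inside a circle and the other cells outside it. The preimage of this circle is a simple loop $\Gamma_1\subset O$ that separates the $\hat D_i$ from the $D_i$. If its circulation is nonzero, put $\Gamma=\Gamma_1$. Otherwise let $\Gamma$ be the connected sum of $\Gamma_1$ and $\Gamma_0$ along a narrow band that avoids the cells. Its circulation is close to that of $\pm\Gamma_0$. It still separates the two families of cells, because they all lie on the same side of $\Gamma_0$. In both cases $\oint_\Gamma b\cdot dx\neq0$.

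Make the arcs transversal to $\Gamma$. Choose a collar of $\Gamma$, disjoint from the cells, with coordinates $\theta\in R/Z$ and $r\in(-h,h)$, in which the arcs are segments $\theta={\rm const}$. Let $r>0$ on the side of the $\hat D_i$. Then the signed number of crossings of each arc with $\Gamma$ is $1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $-1$ and to $1$ near $1$. For an integer $k$, apply to the arcs the twist
$$
(\theta,r)\mapsto(\theta+k\chi(r/h),r),
$$
extended by the identity. It is a diffeomorphism, so the arcs remain embedded and disjoint. It changes each integral in (6.3) by $k\big(\oint_\Gamma b\cdot dx+O(h)\big)$, where $\Gamma$ is oriented by $\theta$. Fix a small $h$ and take $|k|$ large, with the suitable sign. This gives (6.3).

\bigskip

{\bf Step 3: Selection of the weight.} Let $g_i>0$ solve (6.1) in $D_i$ with the weight $p_i^2$. Define $\hat g_i>0$ by requiring that $1/\hat g_i$ solve (6.1) in $\hat D_i$ with the weight $q_i^2$ and the drift $-b$. These functions do not depend on $\delta$ or on the arcs. Since
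$$
(q_i/\hat g_i)^2(\nabla\hat g_i-b\hat g_i)=-q_i^2\big(\nabla(1/\hat g_i)+b/\hat g_i\big),
$$
the function $\hat g_i$ solves (6.1) in $\hat D_i$ with the weight $(q_i/\hat g_i)^2$ and the drift $b$.

Let $Z_i$ be the tube about $\gamma_i$, with a radius $w$ to be fixed in Step 4. Let $G_i$ be the connected set formed by $D_i$, $Z_i$ and $\hat D_i$. For $0<\eta<1$ put
$$
\rho=p_i^2\;\;{\rm in}\;D_i,\qquad\rho=\eta\;\;{\rm in}\;Z_i,\qquad\rho=\delta^2(q_i/\hat g_i)^2\;\;{\rm in}\;\hat D_i.
$$
Let $g_i^\eta$ be the positive solution of (6.1) in $G_i$ with $\|g_i^\eta\|_{L^2(G_i)}=1$, extended by zero. Apply Lemma 4.1 to $G=\bigcup G_i$, with $W$ equal on each $G_i$ to a constant divided by $T$. By (6.2),
$$
\sum_i\mu_i\,(\sqrt\rho\,1_{G_i})\otimes(\sqrt\rho\,g_i^\eta)\in{\cal P}\qquad{\rm for\;all}\;\mu_1,\ldots,\mu_N>0.
\eqno(6.4)$$

Now let $\eta\to0$. The choice $\phi=g_i^\eta$ in (6.1) bounds $g_i^\eta$ in $H^1(D_i\cup\hat D_i)$. Extend its restriction to the two cells to a function $\tilde g$ bounded in $H^1(G_i)$, and take $\phi=g_i^\eta-\tilde g$. This $\phi$ vanishes in the cells, so the factor $\eta$ cancels, and $g_i^\eta$ is bounded in $H^1(Z_i)$ as well.

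Along a subsequence, $g_i^\eta$ converges weakly in $H^1(G_i)$ and strongly in $L^2(G_i)$ to a function $g\geq0$ of norm one. In the limit, (6.1) holds in each cell separately. Therefore
$$
g=c_ig_i\;\;{\rm in}\;D_i,\qquad g=\hat c_i\hat g_i\;\;{\rm in}\;\hat D_i,\qquad c_i,\hat c_i\geq0.
$$
Passing to the limit in (6.4), we obtain
$$
\sum_i\mu_i\,\big(p_i+\delta q_i/\hat g_i\big)\otimes\big(c_ip_ig_i+\hat c_i\delta q_i\big)\in{\cal P}.
\eqno(6.5)$$

{\bf Step 4: Amplification along a tube.} Parametrize $\gamma=\gamma_i$ by arc length $s\in[0,l]$. Take an orthonormal normal frame $\nu_1,\ldots,\nu_{n-1}$ with $\nu_k'=-\kappa_k\gamma'$. In the coordinates $x=\gamma(s)+\sum y_k\nu_k(s)$, $|y|<w$, put $j=1-\sum\kappa_ky_k$. Then
$$
dx=j\,ds\,dy,\qquad\nabla s=\gamma'/j,\qquad\nabla g\cdot\nabla s=g_s/j^2.
$$
In (6.1) for $g_i^\eta$, take $\phi$ constant in each cell and depending only on $s$ in the tube. Cancel $\eta$ and pass to the limit. We find that the flux through almost every cross-section vanishes:
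$$
\int_{|y|<w}\big(g_s/j-(b\cdot\gamma')\,g\big)\,dy=0.
$$
The function $F(s)=\int_{|y|<w}(g/j)\,dy$ is absolutely continuous. Since $g\geq0$,
$$
F'(s)=\int_{|y|<w}\Big(j\,b\cdot\gamma'-\frac{j_s}j\Big)\frac gj\,dy\geq\big(b(\gamma(s))\cdot\gamma'(s)-C_\gamma w\big)F(s),
\eqno(6.6)$$
where $C_\gamma$ depends only on $\gamma$ and $b$. We fix $w$ so small that $C_\gamma wl\leq1$ for all the arcs. By (6.3) and (6.6), $F(0)\leq e\,\delta^2F(l)$.

On the end faces $j=1$, and $g$ equals $c_ig_i$ and $\hat c_i\hat g_i$, respectively. Hence
$$
c_i\leq C\delta^2\hat c_i,\qquad C=e\max_i\frac{\max\hat g_i}{\min g_i},
$$
and $C$ does not depend on $\delta$. Also $\hat c_i>0$. Otherwise $F(l)=0$, so that $F\equiv0$ by (6.6), and $g$ would vanish in all of $G_i$.

Take $\mu_i=1/(\hat c_i\delta)$ in (6.5). The resulting operator differs from $\sum p_i\otimes q_i$ by $O(\delta)$ in norm. Letting $\delta\to0$ proves Proposition 6.1, and with it Theorems 3.1 and 3.2.

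\bigskip

{\bf 7. Proof of Theorem 3.3: Three cells.} After a small change of $u_1$ we may assume that $(u_0,u_1)>0$, that $u_1$ changes sign, and that it vanishes on a set $E$ on which $u_0$ changes sign. Write
$$
u_1=\alpha_+e_+-\alpha_-e_-,\qquad\alpha_\pm=\|u_1^\pm\|>0,\qquad e_\pm=u_1^\pm/\alpha_\pm,
$$
and put $\sigma=(u_0,\alpha_-e_++\alpha_+e_-)$. We may assume that $\sigma\neq0$. If it is zero, add to $e_+$ a small multiple of the indicator function of one half of $E\cap\{u_0>0\}$, normalize, and remove that half from $E$.

Choose a unit function $e_0\geq0$, carried by $E$, with $\sigma(u_0,e_0)<0$. The strict inequalities above survive small changes of the three profiles. So, by Lemma 4.2, we may assume that $e_+,e_0,e_-$ are smooth positive profiles on three cells, joined in this order by two tubes. For $\mu>0$ let
$$
B(\mu)=\begin{pmatrix}0&\alpha_-&0\\ \alpha_-&\mu-1/\mu&\alpha_+\\0&\alpha_+&0\end{pmatrix}.
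$$
Since $\alpha_+^2+\alpha_-^2=1$, its eigenvalues are $\mu$, $0$ and $-1/\mu$. The first two eigenvectors are $(\alpha_-,\mu,\alpha_+)$ and $(\alpha_+,0,-\alpha_-)$. Thus the second eigenfunction of $Je^{B(\mu)}J^*$ is $u_1$, for every $\mu$. The inner product of $u_0$ with its nonnegative first eigenfunction has the sign of $\sigma+\mu(u_0,e_0)$. Choose a compact interval $I\subset(0,\infty)$ at whose endpoints this number has opposite signs.

Take $T$ and $v_\mu$, $\mu\in I$, from Remark 4.1. The numbers $e^\mu>1>e^{-1/\mu}$ are uniformly separated on $I$. If the approximation is good enough, then for all $\mu\in I$ we have $\lambda_2>\lambda_3$, and $\omega_1,\omega_2$ (with a suitable sign of $\omega_2$) are as close as we like to the normalized eigenfunctions just found. In particular, $(u_0,\omega_2)>0$ on $I$, and $(u_0,\omega_1)$ has opposite signs at the endpoints of $I$. The positive eigenfunction $\omega_1$ depends continuously on $\mu$. Hence $(u_0,\omega_1)=0$ for some $\mu\in I$. This proves Theorem 3.3.

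\bigskip

{\bf 8. Proof of Theorem 3.4: Short times.} The point is to show that the bound on $u(T)$ limits the growth rate that $v$ can produce in a region where $u_0$ is positive.

Put $\ell=c/T$, $\Lambda=e^\ell$ and $a=n+5$. The constant $c$ is fixed in Step 3. We then take $T_0\leq1$ so small that $\Lambda$ exceeds all the constants below, which depend only on $n,R,\gamma,\|u_0\|$. By the spectral theorem $\|u(t)\|^2$ is convex in $t$. Together with the energy identity and $v\leq\Lambda$, this gives
$$
\|u(t)\|\leq\Lambda\;\;(0\leq t\leq T),\qquad\int_0^T\|\nabla u\|^2dt\leq2\Lambda^3.
\eqno(8.1)$$
Let $\kappa(r)$ be the largest Dirichlet eigenvalue of $\Delta+v$ in $K_r$. It increases with $r$, and $\kappa(r)\leq\Lambda$.

\bigskip

{\bf Step 1: Localization.} Let $R\leq r<r+\delta\leq4R$ and $\delta\geq1/\Lambda$. Let $\psi\geq0$ vanish outside $K_r$, with $\|\psi\|=1$. Let $\psi(s)\geq0$ solve $\psi_s=\Delta\psi+v\psi$ in $K_{r+\delta}$, with the Dirichlet condition and initial value $\psi$. The Davies--Gaffney estimate \cite{Dav} gives
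$$
\|\psi(s)\|_{L^2(K_{r+\delta}\setminus K_{r+\delta/2})}\leq\exp\Big(s\kappa(r+\delta)-\frac{\delta^2}{16s}\Big).
$$
(Indeed, $\frac d{ds}\|e^\varphi\psi(s)\|^2\leq2(\kappa(r+\delta)+\alpha^2)\|e^\varphi\psi(s)\|^2$ for $\varphi=\alpha\,{\rm dist}(\cdot,K_r)$, and one optimizes in $\alpha$.)

Take $0\leq\chi\in C_0^\infty(K_{r+\delta})$ with $\chi=1$ in $K_{r+\delta/2}$, $|\nabla\chi|\leq C/\delta$ and $|\Delta\chi|\leq C/\delta^2$. Duhamel's formula for $\chi u$ yields
$$
(\psi,u(t))=(\psi(t),\chi u_0)-\int_0^t\big(\psi(t-s),\,2\nabla\chi\cdot\nabla u(s)+u(s)\Delta\chi\big)\,ds.
$$
By (8.1), for $0<t\leq T$,
$$
\big|(\psi,u(t))-(\psi(t),\chi u_0)\big|\leq\Lambda^4\exp\Big(t\,\kappa(r+\delta)^+-\frac{\delta^2}{16t}\Big).
\eqno(8.2)$$

{\bf Step 2: A bound for the local growth rate.} We claim that
$$
\kappa(2R)\leq\max\big\{a\ell/T,\;(8a\ell/R)^2\big\}.
\eqno(8.3)$$
Suppose not. Let $r\geq2R$, $t=a\ell/\kappa(r)$ and $\delta=8a\ell/\sqrt{\kappa(r)}$, and assume that $r+\delta\leq4R$. Then $t\leq T$ and $\delta\geq1/\Lambda$.

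Let $\psi$ be the positive normalized eigenfunction in $K_r$. Since $\|\nabla\psi\|^2\leq\Lambda$, Nash's inequality gives $\int\psi\,dx\geq C^{-1}\Lambda^{-n/4}$. By domain monotonicity, $\psi(t)\geq e^{t\kappa(r)}\psi=\Lambda^a\psi$. Since $u_0\geq\gamma$ in $K_{4R}$, it follows that $(\psi(t),\chi u_0)\geq\Lambda^5$. On the other hand, $|(\psi,u(t))|\leq\Lambda$. So the exponent in (8.2) is nonnegative, that is,
$$
\kappa(r+\delta)\geq\frac{\delta^2}{16t^2}=4\kappa(r).
$$
Start from $r=2R$ and repeat. The first increment $\delta$ is less than $R$, and each later one is at most half of the preceding one. The radii therefore stay below $4R$, while $\kappa$ tends to infinity. This contradicts $\kappa\leq\Lambda$ and proves (8.3).

\bigskip

{\bf Step 3: Conclusion.} Use (8.2) with $r=\delta=R$ and $t=T$. Since $(\psi(T),\chi u_0)\geq0$, estimate (8.3) gives
$$
(\psi,u(T))\geq-\exp\Big(\frac1T\Big[(4+a)c+\frac{64a^2c^2}{R^2}-\frac{R^2}{16}\Big]\Big)\geq-e^{-c/T},
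$$
provided that $c=c(n)R^2$ with a small $c(n)$. This holds for all nonnegative unit $\psi\in L^2(K_R)$, which proves (a).

For the necessity in (b), apply (a) to $u$ or $-u$ in small balls about the points where $u_0\neq0$. For the sufficiency take $v=\varphi/T$ with $\varphi\in L^\infty(\Omega)$, as in \cite{Kh20}. By the Trotter--Kato theorem, $u(T)=e^{T\Delta+\varphi}u_0\to e^\varphi u_0$ as $T\to0$. The functions $e^\varphi u_0$ are dense in the cone $\{u_1:u_0u_1\geq0\}$, and a diagonal argument ends the proof of Theorem 3.4.

\bigskip

{\bf Appendix: Proof of Lemma 4.1.} The operator $U(T)$ depends continuously on $W\in L^\infty(G)$. So it suffices to prove the convergence to $U(T)$ when $W$ in $v_k$ is replaced by any sequence $W_k\to W$ in $L^\infty(G)$.

\bigskip

{\bf Step 1: Selection of the controls.} Extend $\rho$ by $1$ to the rest of the $1/k$-neighborhood of $G$, and by $1/k$ to the rest of $R^n$. Mollify at a scale smaller than $1/k$. The resulting functions $\rho_k$ are smooth, positive and uniformly bounded. They are uniformly bounded below on $G$, and
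$$
\rho_k\to\rho\;\;{\rm a.e.\;in}\;G,\qquad\int_{\Omega\setminus G}\rho_k\,dx\to0.
$$
Choose $M_k\to\infty$ with $M_k\int_{\Omega\setminus G}\rho_k\,dx\to0$, and set
$$
\tilde v_k=-\frac{\Delta\sqrt{\rho_k}+b\cdot\nabla\sqrt{\rho_k}}{\sqrt{\rho_k}}-M_k1_{\Omega\setminus G}.
$$
We now allow complex-valued functions. The substitution $u=\sqrt{\rho_k}f$ turns the form of $-A_{v_k}$ into
$$
a_k(f,\phi)=\int_\Omega\rho_k\big(\nabla f\cdot\nabla\bar\phi-(b\cdot\nabla f)\bar\phi+(M_k1_{\Omega\setminus G}-W_k1_G)f\bar\phi\big)\,dx,\qquad f,\phi\in H_0^1(\Omega).
$$
Put
$$
N_k(f)=\int_\Omega\rho_k|f|^2dx,\qquad Q_k(f)=\int_\Omega\rho_k|\nabla f|^2dx+M_k\int_{\Omega\setminus G}\rho_k|f|^2dx.
$$
Then $|a_k(f,f)-Q_k(f)|\leq\frac14Q_k(f)+CN_k(f)$. If $|\arg\lambda|\leq3\pi/4$, we also have $|Q_k+\lambda N_k|\geq\frac13(Q_k+|\lambda|N_k)$. Hence there are $c_1,\lambda_0>0$, independent of $k$, such that
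$$
|a_k(f,f)+\lambda N_k(f)|\geq c_1\big(Q_k(f)+|\lambda|N_k(f)\big)
\eqno(A.1)$$
for $\lambda$ in $\Sigma=\{|\arg\lambda|\leq3\pi/4,\;|\lambda|\geq\lambda_0\}$. In particular, $\|(\lambda-A_{v_k})^{-1}\|\leq1/(c_1|\lambda|)$ on $\Sigma$. The same reasoning applies to $L$.

\bigskip

{\bf Step 2: Convergence of the resolvents.} Fix $\lambda\in\Sigma$. Let $y_k\rightharpoonup y$ in $L^2(\Omega)$ and $u_k=(\lambda-A_{v_k})^{-1}y_k=\sqrt{\rho_k}f_k$. By (A.1), $Q_k(f_k)+N_k(f_k)$ is bounded. Thus $u_k\to0$ in $L^2(\Omega\setminus G)$. Also, a subsequence of $f_k$ converges weakly in $H^1(G)$ and strongly in $L^2(G)$ to some $f$.

Test the equation for $f_k$ with $\phi\in C_0^\infty(\Omega)$. By the Cauchy--Schwarz inequality, the integrals over $\Omega\setminus G$ are at most
$$
C_\phi\Big((1+M_k)\int_{\Omega\setminus G}\rho_k\,dx\Big)^{1/2},
$$
which tends to zero. The integrals over $G$ converge to those of the problem $(\lambda-L)f=y/\sqrt\rho$. Restrictions of such $\phi$ are dense in $H^1(G)$, so $f$ is the unique solution of this problem.

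Hence $u_k\to R(\lambda)y$ in $L^2(\Omega)$, where $R(\lambda)y=\sqrt\rho\,(\lambda-L)^{-1}(y/\sqrt\rho)$, extended by zero. Since $R(\lambda)$ is compact, it follows that $\|(\lambda-A_{v_k})^{-1}-R(\lambda)\|\to0$.

\bigskip

{\bf Step 3: Convergence of the semigroups.} We have
$$
e^{TA_{v_k}}-U(T)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda T}\big((\lambda-A_{v_k})^{-1}-R(\lambda)\big)\,d\lambda.
$$
The right-hand side tends to zero in norm by dominated convergence. This proves Lemma 4.1.

\end{document}
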